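# A SHORT FINITENESS PROOF FOR THE NETWORK SIMPLEX METHOD WITH STRONGLY FEASIBLE BASES

Claude

*Autonomous unpublished manuscript*

Cunningham proved that the network simplex method terminates if it starts from a strongly feasible basis and selects leaving edges by his rule. We derive this theorem from one observation: a residual path from the root that uses the leaving edge can be sent the other way around the pivot cycle, and becomes cheaper. This gives both the preservation of strong feasibility and progress in degenerate pivots. The proof allows real data, positive capacities that may be infinite, and any choice of eligible entering edge.

## 1. Introduction

Consider a finite connected directed graph $G=(V,E)$, in which edge $j$ runs from $t(j)$ to $h(j)$. Let $A$ be its incidence matrix, signed so that $(Ax)_v$ is the net flow into $v$. Given real vectors $b$ and $c$ and capacities $u_j\in(0,\infty]$, the minimum cost flow problem is

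$$
\min\ cx\qquad\text{subject to}\quad Ax=b,\quad 0\le x\le u. \tag{1}
$$

When every capacity is infinite, (1) is the transshipment problem.

The simplex method can cycle on such problems [4]. Cunningham [3] showed that cycling is impossible if the initial basis is "strongly feasible" and ties for the leaving edge are broken by position on the pivot cycle. This is his Theorem 1 for transshipment and his Theorem 4 for finite capacities.

Two kinds of proof are standard. The direct proof of [3], streamlined in [1, Section 11.6], [2, Chapter 2] and [6, Section 9.6], checks the new tree separately for nondegenerate and degenerate pivots. For the latter it locates the leaving edge relative to the entering edge, and then uses that location again to find the sign of the change in the node potentials. The other proof identifies the method with a perturbed or lexicographic simplex method; see [3, Section 5] and Orlin [8].

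Our purpose is to give a proof that needs neither this analysis of the tree nor a perturbation. We reroute a single path, and read off both the invariant and the decrease in cost.

Several ingredients are borrowed. The algorithm and the measure of progress are Cunningham's, and the connection with shortest path trees is attributed to Edmonds in [3, Section 6]. The description of strong feasibility by residual paths is standard [1]. The fact that pushing flow around a cycle preserves residual reachability is folklore; see [7] for a version concerning maximum flows. What we contribute is the use of that fact, together with Lemma 1 below, to obtain the whole theorem. Section 4 compares the proofs.

## 2. Preliminaries

Each edge $j$ gives two *arcs*, which are reverses of each other. For a feasible solution $x$ of (1) they have the following data.

| arc | from | to | cost | residual capacity |
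|---|---|---|---|---|
| $j^+$ | $t(j)$ | $h(j)$ | $c_j$ | $u_j-x_j$ |
| $j^-$ | $h(j)$ | $t(j)$ | $-c_j$ | $x_j$ |

An arc is *open* for $x$ if its residual capacity is positive, and *closed* otherwise. Walks, paths and cycles are directed sequences of arcs, and a path repeats no vertex. A walk is open if all its arcs are, and it lies *in* an edge set if all its arcs come from that set. Its cost $c(W)$ is the sum of the costs of its arcs, so reversing a walk negates its cost.

Fix a root $r\in V$. For a spanning tree $T$, regarded as an edge set, let $P_v$ be the path in $T$ from $r$ to $v$.

**Proposition 1.** *Every walk in $T$ from $r$ to $v$ contains all the arcs of $P_v$ and has cost $c(P_v)$.*

**Proof.** As long as some arc is immediately followed by its reverse, delete the pair. This preserves the ends and the cost. In a tree, a walk with no such pair is a path. ∎

A *feasible basis* is a pair $(T,U)$, with $T$ a spanning tree and $U\subseteq E-T$, such that some feasible $x$ has $x_j=u_j$ on $U$ and $x_j=0$ outside $T\cup U$. This $x$ is unique, because the columns of $A$ indexed by $T$ are independent. We call it the *basic solution*.

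## 3. The minimum cost flow problem

In terms of arcs, an iteration from a feasible basis $(T,U)$ with basic solution $x$ runs as follows.

*Simplex algorithm*

(i) Choose an open arc $e$, with edge outside $T$, such that the cycle $C$ formed by $e$ and a path in $T$ has $c(C)<0$. If there is none, stop: $x$ is optimal.

(ii) Let $\theta$ be the least residual capacity on $C$. If $\theta=\infty$, stop: (1) is unbounded. Otherwise obtain $\hat x$ by pushing $\theta$ units around $C$, that is, by adding $\theta$ to $x_j$ for $j^+\in C$ and subtracting $\theta$ for $j^-\in C$.

(iii) Choose an arc $f$ of $C$ that is closed for $\hat x$. Let $H$ be $T$ plus the edge of $e$, and let $\hat T$ be $H$ minus the edge of $f$. Put $\hat U=\{j\notin\hat T:\hat x_j=u_j\}$. Repeat with the feasible basis $(\hat T,\hat U)$, whose basic solution is $\hat x$.

(To recover the usual description, put $\bar c_j=c_j+c(P_{t(j)})-c(P_{h(j)})$. Then $c(C)=\pm\bar c_j$ for $e=j^\pm$, so (i) is the reduced cost test. When the algorithm stops in (i), every feasible $y$ satisfies $cy-cx=\sum_j\bar c_j(y_j-x_j)\ge0$. When it stops in (ii), any amount can be pushed around the negative cycle $C$.)

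**Definition 1.** A feasible basis is *strongly feasible* if every path $P_v$ is open for its basic solution.

Equivalently, tree edges with $x_j=0$ point away from $r$ and those with $x_j=u_j$ point toward $r$, which is the form used in [3].

**Rule 1** (Cunningham). Let $s$ be the vertex of $C$ nearest to $r$ in $T$. Follow $C$ from $s$, and take as $f$ the first arc that is closed for $\hat x$.

**Theorem 1** (Cunningham). *Suppose that the simplex algorithm starts from a strongly feasible basis and obeys Rule 1. Then, whatever choices are made in* (i), *all its bases are strongly feasible and it stops after finitely many iterations.*

The following lemma concerns one iteration obeying Rule 1. We write $\hat P_v$ for the path in $\hat T$ from $r$ to $v$.

**Lemma 1.** *Let $P$ be a path in $H$ from $r$ to $v$ that is open for $\hat x$. Then $\hat P_v$ is open for $\hat x$, and either $\hat P_v=P$ or $c(\hat P_v)=c(P)+c(C)$.*

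**Proof.** Starting at $s$, write $C=Q\,f\,R$. By Rule 1, $Q$ is open for $\hat x$ and $f$ is closed.

If $P$ lies in $\hat T$, then $P=\hat P_v$. Otherwise $P$ uses the edge of $f$ and, being open, contains the reverse of $f$. Since the edges of $C$ form the only circuit of $H$, the path $P$ enters $C$ at $s$ and cannot return after leaving it. Hence $P$ contains the reverse of $fR$ as a segment.

Replace that segment by $Q$, which has the same ends. The result is an open walk in $\hat T$ from $r$ to $v$, of cost

$$
c(P)+c(fR)+c(Q)=c(P)+c(C).
$$

Now apply Proposition 1 to $\hat T$. ∎

**Proof of Theorem 1.** Consider an iteration from a strongly feasible basis, and any vertex $v$. If the push closes an arc of $P_v$, then that arc lies on $C$ and $\theta>0$. The reverse of $C$ is then open for $\hat x$, so the arc can be bypassed. Thus $H$ still contains an open walk, and hence an open path, from $r$ to $v$. By Lemma 1, $\hat P_v$ is open. By induction, all the bases are strongly feasible.

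If $\theta>0$, then $c\hat x=cx+\theta c(C)<cx$. If $\theta=0$, then $\hat x=x$, so Lemma 1 applies with $P=P_v$: every tree path stays the same or becomes cheaper. Some tree path does change, since $e$ is open and $f$ is closed, so that $\hat T\ne T$. Therefore every iteration lexicographically decreases

$$
\Bigl(cx,\ \sum_{v\in V}c(P_v)\Bigr). \tag{2}
$$

This pair is determined by the basis, and there are finitely many bases. ∎

Taking all capacities infinite gives Theorem 1 and Lemma 1 of [3]. Taking them all finite gives Theorem 4 and Lemma 2 there. The case $f=e$, in which an edge moves from one bound to the other, is included in the argument.

## 4. Relation to earlier proofs

The textbook form of the direct proof [1, 6] is already short, and it is the simplest earlier proof known to us. It is also followed in [5, Section 5]. Some of these accounts direct paths toward the root and choose the last blocking arc, which is the mirror image of the present convention. In our notation, the proof has four steps before it arrives at (2).

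(a) For $\theta>0$, check that both remaining pieces of $C$ are open when traversed away from $s$.

(b) For $\theta=0$, show that the edge of $f$ lies on the tree path between $s$ and the head of $e$.

(c) Use (b) to repeat the check in (a) for $\theta=0$.

(d) Compute the change in the potentials on the subtree cut off by $f$, and use (b) to determine its sign.

The present proof keeps the two facts behind (a): the arcs before $f$ stay open, and a positive push opens the reversed cycle. Steps (b), (c) and (d) are replaced by the one substitution in Lemma 1. That lemma makes no use of the position of $e$, the value of $\theta$, or the strong feasibility of the old basis. It permits this saving because it accepts *any* open path in $H$. We therefore never determine which subtree moves or which tree edges change orientation.

A proof by perturbation adds a small demand $\epsilon$ at each vertex other than $r$. It must show that, for small $\epsilon$, the strongly feasible bases are feasible and nondegenerate for the perturbed problem. It must also show that the perturbed ratio test selects the same edge as Rule 1. This is done either by comparing subtree sizes around $C$ or by first proving that the rule preserves strong feasibility. Neither verification is needed here.

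Finally, Lemma 1 explains why one rule both keeps the invariant and forces progress. After the push, the new tree contains a cheapest open path in $H$ from the root to every vertex that has such a path. The existence of these paths is strong feasibility, and their minimality is what prevents cycling.
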